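# Sparse coding is universal with two surplus atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse coding is known to be well-posed when the dictionary satisfies the spark condition and the samples are diverse enough. We describe what can happen without diversity. Fix a sparsity $k\ge3$. For every real algebraic subset of a sphere, we construct a dataset spanning some $\mathbb R^n$ whose $k$-sparse dictionaries with $n+2$ atoms form a bi-Lipschitz copy of that set, up to permutation and scaling. All of these dictionaries can be made arbitrarily incoherent. The correspondence survives small worst-case noise, with no restriction on a competing dictionary except its size. Consequently, already with $n+2$ atoms, existence of a dictionary is $\exists\mathbb R$-complete, uniqueness of a given one is $\forall\mathbb R$-complete, and its stability is $\forall\mathbb R$-hard. With $n+1$ atoms, existence is in NP. We also find all rates at which a stable dictionary satisfying the spark condition can be determined by noisy data. For $k\ge3$, the possible Hölder exponents are exactly $1$, $1/2$, and the rationals in $(0,1/3]$.**

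***Index Terms*—Dictionary learning, sparse coding, identifiability, stability, universality, existential theory of the reals, combinatorial linear algebra**

## I. Introduction

Dictionary learning explains a dataset $Y=\{\mathbf y_1,\dots,\mathbf y_N\}\subset\mathbb R^n$ by finding $m$ atoms, any $k$ of which may be combined to reconstruct a sample. Before treating the atoms as properties of the source of the data, one needs to know which other dictionaries fit equally well, or almost as well. Garfinkle and Hillar [1] remove the scaling ambiguity from this problem by replacing atoms with the lines they span. We use their formulation.

**Definition 1.** *For an unordered family $\mathcal V=\{V_1,\dots,V_m\}$ of lines through the origin, with repetitions allowed, let*
$$\operatorname{err}(\mathcal V)=\max_i\ \min_{j_1,\dots,j_k}\operatorname{dist}(\mathbf y_i,\,V_{j_1}+\dots+V_{j_k}).$$
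*An $(m,k)$-**scaffolding** of $Y$ is a family with error zero.*

The distance $\Delta(\mathcal U,\mathcal V)$ between families is the largest sine of an angle between matched lines, minimized over all matchings.

**Definition 2.** *The **modulus** of a scaffolding $\mathcal U$ is*
$$\omega(\varepsilon)=\sup\{\Delta(\mathcal U,\mathcal V):\operatorname{err}(\mathcal V)\le\varepsilon\}.$$
*The scaffolding is **unique** if $\omega(0)=0$ and **stable** if $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. It has **exponent** $\alpha$ if $\omega(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$.*

A family satisfies the *spark condition* if any $2k$ or fewer of its lines are independent. Its *coherence* is the largest cosine of an angle between two of its lines. Two questions raised in [1] motivate this paper.

**Question 1.** *Which datasets have a unique scaffolding, and what can the set of scaffoldings be otherwise?*

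**Question 2.** *Which scaffoldings are stable, and at what rate?*

Earlier work gives sufficient conditions. Uniqueness follows from the spark condition and suitably rich samples [3], [4], with smaller sample bounds for complete dictionaries [5], [6]. Garfinkle and Hillar [1], [2] prove stability with exponent one under the spark condition, provided each of a suitable collection of supports carries more than $(k-1)\binom mk$ samples in general position. Sitharam, Tarifi and Wang [7] study local uniqueness for generic data with prescribed supports. On the negative side, dictionary learning is NP-hard [8], and so is matrix factorization with prescribed supports [9].

One might hope for a simple necessary and sufficient condition, at least for very sparse codes in a nearly orthonormal dictionary. We show that three-sparse codes and two surplus atoms already reproduce the behavior of systems of real polynomial equations, including their approximate solutions.

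Call a finite system $g=(g_i)$ of real polynomials of degree at most two on $\mathbb R^d$ *admissible* if its real zero set $Z$ lies in $[-1,1]^d$ and the quadratic parts of the $g_i$ have no common real zero except the origin. We allow $Z$ to be empty. Put $\Omega=[-2,2]^d$.

**Theorem 1.** *Fix $k\ge3$, $\mu>0$, and an admissible system $g$. There are a finite dataset $Y$ spanning some $\mathbb R^n$, constants $C,\varepsilon_0>0$, and families $\mathcal U(x)$ of $m=n+2$ lines, indexed by $x\in\Omega$, with the following properties.*

*(a) Each $\mathcal U(x)$ satisfies the spark condition and has coherence at most $\mu$. Moreover,*
$$C^{-1}|x-x'|\le\Delta(\mathcal U(x),\mathcal U(x'))\le C|x-x'|.$$

*(b) $\operatorname{err}(\mathcal U(x))\le C|g(x)|$ for all $x\in\Omega$.*

*(c) If $\mathcal V$ is any family of $m$ lines with $\operatorname{err}(\mathcal V)\le\varepsilon\le\varepsilon_0$, then some $x\in\Omega$ satisfies*
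$$|g(x)|\le C\varepsilon\quad\text{and}\quad\Delta(\mathcal V,\mathcal U(x))\le C\varepsilon.$$

*In particular, the $(n+2,k)$-scaffoldings of $Y$ are exactly the $\mathcal U(x)$ with $x\in Z$. If $g$ has rational coefficients, then $Y$ is integral and $\mathcal U$ is given by rational functions over $\mathbb Q$. For fixed $k$ and $\mu$, both are computable from $g$ in polynomial time.*

As in [1], the competitor in (c) may choose any supports, have nearly coincident lines, and use arbitrarily large coefficients.

**Corollary 1.** *For $k\ge3$, every real algebraic subset of a sphere is bi-Lipschitz equivalent to the set of $(n+2,k)$-scaffoldings of a dataset spanning some $\mathbb R^n$.*

The next result determines the possible rates in Question 2 under the spark condition.

**Theorem 2.** *Let $n\ge2$. Every stable scaffolding in $\mathbb R^n$ that satisfies the spark condition has an exponent, which belongs to*
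$$\{1,\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big).\tag{1}$$
*Conversely, for every $k\ge3$ and $\mu>0$, each number in (1) is the exponent of such a scaffolding, with $m=n+2$ and coherence at most $\mu$, for an integer dataset spanning some $\mathbb R^n$.*

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations over the reals. It contains NP. The complements of its problems form $\forall\mathbb R$.

**Theorem 3.** *Fix $k\ge3$ and $\mu>0$. For integer datasets spanning $\mathbb R^n$, existence of an $(n+2,k)$-scaffolding is $\exists\mathbb R$-complete. Given a rational $(n+2,k)$-scaffolding that satisfies the spark condition and has coherence at most $\mu$, deciding its uniqueness is $\forall\mathbb R$-complete and deciding its stability is $\forall\mathbb R$-hard.*

Thus no polynomial-time test of diversity is both necessary and sufficient for well-posedness unless $\mathrm P=\exists\mathbb R$. The surplus of two cannot be reduced in Theorem 1 (Proposition 2).

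Theorem 1 belongs to the tradition of Mnëv's universality theorem [10]. Its closest relatives are Shitov's results for nonnegative factorization [11] and tensor rank [12]. We know of no earlier universality or $\exists\mathbb R$-hardness theorem for dictionary learning. As in [12], our reduction passes through a low-rank completion problem. The algebraic encoding uses the Veronese embedding, much as in [13]. The main new work is to force an arbitrary, possibly degenerate, sparse dictionary to solve that completion problem.

Section II states two lemmas, one combinatorial and one algebraic. Section III proves Theorem 1, and Sections IV and V prove Theorems 2 and 3. Section VI is a discussion. The Appendix proves the combinatorial lemma.

## II. Preliminaries

It is convenient at first to allow different sparsities for different parts of the data.

**Definition 3.** *A **demand** $(U,\kappa)$ is a subspace $U$ together with an integer budget $\kappa\ge\dim U$. An **$\varepsilon$-solution** of a finite list of demands is a list of vectors, called atoms, together with a support $T(U)$ of at most $\kappa$ atoms for each demand, such that*
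$$\operatorname{dist}(y,\operatorname{Span}T(U))\le\varepsilon|y|\quad\text{for all }y\in U.$$
*Zero atoms and repeated atoms are allowed.*

Independent vectors remain independent under small perturbations. Hence, once $\varepsilon$ is small enough in terms of the list, every set $I$ of demands satisfies
$$\dim\sum_{U\in I}U\le\Big|\bigcup_{U\in I}T(U)\Big|.\tag{2}$$

We say an atom is *near* a subspace if it is nonzero and its unit rescaling is within $O(\varepsilon)$ of that subspace. Two elementary facts will be used repeatedly.

- Suppose $|T|\le\kappa$ and $\operatorname{Span}T$ passes within $O(\varepsilon)$ of $\kappa$ bounded, uniformly independent vectors. Then $T$ consists of $\kappa$ independent atoms, each near the span of those vectors. Indeed, the approximating vectors form a well-conditioned basis of $\operatorname{Span}T$.
- An atom near several coordinate subspaces of a well-conditioned basis is near their intersection.

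Our main combinatorial tool recovers supports from (2) alone. It is in the spirit of Whitney's reconstruction of a graph from its matroid [14], but tolerates spare atoms.

**Lemma 1 (Main Lemma).** *Let $1\le\beta<\sigma$ be integers and put $r=(1400\sigma^2)^7$. Fix $\beta$ disjoint **blocks**, each consisting of $r$ standard basis vectors called **vertices**. Consider a list of demands with budgets at most three that includes the **edge** $(\mathbb R(e-e'),2)$ for every two distinct vertices of a common block. Suppose supports within these budgets are drawn from $\beta(r-1)+\sigma-1$ atoms and satisfy (2).*

*Then there are a set of **good** vertices, omitting at most $r/100$ vertices in total, and an injection $\varphi$ from good vertices to atoms, such that:*

*(i) Every good $e$ has at least $0.9r$ good vertices $e'$ in its block for which the edge $ee'$ has support $\{\varphi(e),\varphi(e')\}$. We call these edges **proper**.*

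*(ii) Let $F$ be a set of good vertices in one block. For each $e\in F$, let $U_e$ be a demand containing a vector whose coordinate at $e$ is nonzero and whose other coordinates in $F$ vanish. Then $\varphi(e)\in T(U_e)$ for all but at most $7\sigma$ members of $F$.*

We next encode an admissible system $g$ as a rank condition. For $x\in\Omega$, put
$$\hat x=(1,x_1+3,\dots,x_d+3),\qquad u(x)=\hat x\hat x^{\top},$$
with indices running from $0$ to $d$. All entries of $\hat x$ lie in $[1,5]$. Choose linear forms $G_i$ on matrices with $G_i(u(x))=g_i(x)$.

Identify pairs $(v,v')$ of $(d+1)\times(d+1)$ matrices with vectors in $\mathbb R^H$, where $H=2(d+1)^2$ and $v_{00}$ is the first coordinate. We define several *types*, each consisting of a subspace $E\subset\mathbb R^H$ and a function $\gamma$.

- *Reference types*, for $\lambda\in\{-1,0,1\}$: the equations of $E$ are $v=v^\top$, $G_i(v)=0$ for all $i$, and $v'=\lambda v$. Here $\gamma(x)=\lambda$.
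- *Ratio types*, for $0\le a<b\le d$ and each sign: the equations of $E$ are $v'_{ac}=\pm v_{bc}$ for all $c$. Here $\gamma(x)=\pm\hat x_b/\hat x_a$.

For every $x\in\Omega$, the vector $(u(x),\gamma(x)u(x))$ satisfies all equations of its type except possibly $G_i(v)=0$.

**Lemma 2.** *Suppose a subspace $W\subset\mathbb R^H$ of dimension at most two meets the subspace $E$ of every type nontrivially. Then there is $x\in Z$ such that, for every type, $W\cap E$ is spanned by $(u(x),\gamma(x)u(x))$.*

*Proof.* The reference types give nonzero vectors $(v,0)$, $(w,w)$ and $(u,-u)$ in $W$. The first two are independent. Expressing the third in terms of them shows that $v$ and $w$ are multiples of $u$. Hence $W=\{(su,s'u):s,s'\in\mathbb R\}$.

The ratio types now say that any two rows of $u$ are dependent. Since $u$ is symmetric, $u=\pm\xi\xi^\top$ for some $\xi\ne0$, and $G_i(\xi\xi^\top)=0$ for all $i$. If $\xi_0=0$, the quadratic parts of $g$ vanish at $(\xi_1,\dots,\xi_d)$, contrary to admissibility. So we may rescale $u$ to be $u(x)$ with $x\in Z$. All its entries are nonzero, and the equations of each type give $s'=\gamma(x)s$. □

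## III. Universality

We may assume $\mu\le1/(4k)$. By Gershgorin's theorem, any $2k$ unit vectors with coherence at most $\mu$ then have a Gram matrix with eigenvalues at least $1/2$.

### A. Construction

Repeat each type $M$ times, where $M>\max(H,\mu^{-2})$, to get a list $(E_l,\gamma_l)$ indexed by $l\in[J]$. Let $z(x)$ be the $J\times H$ matrix with rows $(u(x),\gamma_l(x)u(x))$.

Form a linear circuit with one *input* $(l,h)$ for each entry of a $J\times H$ matrix. Each *gate* has the form $\nu=c'\nu'+c''\nu''$, where $\nu'\ne\nu''$ are earlier nodes and $c',c''\ne0$. By chains of gates, compute the following forms, each up to a nonzero factor. A form with only one term is represented by its input.

- *Tests:* for each $l$, the nonzero linear forms defining $E_l$, applied to row $l$.
- *Row probes:* $\sum_h j^h\,(l,h)$, for each $l$ and each $j=1,\dots,H(J+2)$.
- *Column probes:* $\sum_l(l,h)$, for each $h$.

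Let $\beta$ be the number of nodes, put $\sigma=J+\beta+3$, and take $r$ from Lemma 1. Set $n_0=J+\beta r$. Divide the standard basis of $\mathbb R^{n_0}$ into *anchors* $a_1,\dots,a_J$ and one block of $r$ vertices for each node.

A matrix $z$ determines a *shift* $s_\nu(z)$ at each node: put $s_{(l,h)}=\tau z_{lh}a_l$ and evaluate the circuit. Choose the rational number $\tau>0$ so that $|s_\nu(z(x))|\le\mu$ for all $\nu$ and all $x\in\Omega$. Give each test the *target* $0$. In addition, regard each input $(l,1)$ as a test with target $\tau a_l$.

The demands are as follows.

| Name | Subspace | Budget | Range |
|---|---|---|---|
| anchor | $\mathbb Ra_l$ | 1 | all $l$ |
| edge | $\mathbb R(e-e')$ | 2 | distinct $e,e'$ in one block |
| input | $\operatorname{Span}\{e,a_l\}$ | 2 | $e$ in the block of an input $(l,h)$ |
| gate | $\mathbb R(e-c'e'-c''e'')$ | 3 | $e,e',e''$ in the blocks of $\nu,\nu',\nu''$ |
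| test | $\mathbb R(e+w)$ | 1 | $e$ in the block of a test with target $w$ |
| probe | $\mathbb Re$ | 2 | $e$ in the block of a probe |

The intended dictionary $A(x)$ consists of the $n_0+2$ vectors
$$a_l,\qquad e+s_\nu(z(x))\ \ (e\text{ in the block of }\nu),\qquad p=\sum_la_l,\qquad q(x)=\sum_l\gamma_l(x)a_l.\tag{3}$$

Shifts cancel in the edge and gate demands. The shift of a row probe is a multiple of an anchor, and that of a column probe is a nonzero multiple of $p$ or $q(x)$. Thus $A(x)$ meets every demand exactly, except the tests for the $G_i$, which it meets with error $O(|g(x)|)$. The anchor, input and gate demands together span $\mathbb R^{n_0}$.

The symmetry of signs among the types gives $p\perp q(x)$. Repetition of the types makes the cosine between an anchor and $p$ or $q(x)$ at most $M^{-1/2}$. Since shifts have length at most $\mu$, the coherence of $A(x)$ is at most $\mu$.

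### B. There are no other solutions

**Proposition 1.** *There are $C,\varepsilon_0>0$ such that every $\varepsilon$-solution with $n_0+2$ atoms and $\varepsilon\le\varepsilon_0$ is, after reordering and rescaling, within $C\varepsilon$ of some $A(x)$ with $x\in\Omega$ and $|g(x)|\le C\varepsilon$.*

*Proof.* Otherwise there is a sequence of solutions, the $i$th having $\varepsilon\le1/i$ and violating the conclusion for $C=i$. We prove the conclusion with a fixed constant along a subsequence. We may take all supports to be constant along the sequence. Since $n_0+2=\beta(r-1)+\sigma-1$, Lemma 1 applies.

*Step 1: Removing the block atoms.* Put all atoms $\varphi(e)$ into a set $\mathcal B$. For each vertex $w$ that is not good, Lemma 1(ii) gives a good $e$ in its block such that the support of the edge $we$ contains $\varphi(e)$. Add the other atom of this support, if there is one. Then $|\mathcal B|\le\beta r$. Enlarge $\mathcal B$ to exactly $\beta r$ atoms, leaving $J+2$ outside.

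By Lemma 1(i), the edges supported in $\mathcal B$ connect each block. By Lemma 1(ii), each test has a demand supported in $\mathcal B$, and each probe has a demand using at most one atom outside $\mathcal B$. Each gate also has a demand supported in $\mathcal B$: choose at least $0.99r$ disjoint triples of good vertices from its three blocks, and apply (ii) in each block.

Let $\pi$ be the orthogonal projection onto $(\operatorname{Span}\mathcal B)^\perp$. For each atom $b\notin\mathcal B$, choose a line containing $\pi b$. Along a subsequence, $\pi$ converges to a projection $\pi^*$ of rank at least $J$, and these lines converge to $\Lambda_1,\dots,\Lambda_{J+2}$.

In the limit, $-\pi^*e$ has a common value $s^*_\nu$ on each block. These values obey the gates. They equal $\pi^*w$ at a test with target $w$, and they lie on one of the $\Lambda_i$ at each probe. In particular,
$$s^*_{(l,1)}=\tau\pi^*a_l,\tag{4}$$
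so the input values span the range of $\pi^*$.

*Step 2: The limit solves $g$.* Fix $l$. At least $H$ of its row probes have values on the same line $\Lambda_i$. Their coefficient vectors form an invertible Vandermonde matrix, so all inputs of row $l$ have values on that line. Write
$$s^*_{(l,h)}=z^*_{lh}\,\rho_l,$$
where $\rho_l$ spans the line. Since $\pi^*$ has rank at least $J$, the $\rho_l$ are independent and every row of $z^*$ is nonzero. The tests put row $l$ in $E_l$.

Each column value $\sum_lz^*_{lh}\rho_l$ lies on one of the $\Lambda_i$. At most two of these lines differ from all the $\mathbb R\rho_l$. Delete row $l$ whenever a nonzero column value lies on $\mathbb R\rho_l$. The remaining matrix has rank at most two. At most $H<M$ rows were deleted, so every type remains, and Lemma 2 gives a point $x^*\in Z$.

The surviving reference rows with $\lambda=\pm1$ have no zero entries. Every column therefore has at least two nonzero entries, and in fact no row was deleted. After rescaling the $\rho_l$, we have $z^*=z(x^*)$. By (4),
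$$\pi^*a_l\ne0,\qquad\pi^*e=-\tau z^*_{lh}\,\pi^*a_l\quad\text{for $e$ in the block of }(l,h).\tag{5}$$

*Step 3: Locating the block atoms.* We construct a matrix $z\to z^*$ such that each good $\varphi(e)$ is near the line through
$$\tilde e=e+s_\nu(z),$$
where $\nu$ is the node of $e$. Call a good vertex *correct* when this holds. Because the shifts will be bounded, the anchors and the vectors $\tilde e$ form a well-conditioned basis.

If more than $r/2$ good vertices of a block are correct, then all its good vertices are correct. Indeed, any good $e$ then has proper edges to two correct vertices $e_1,e_2$. Since $e-e_i=\tilde e-\tilde e_i$, the atom $\varphi(e)$ is near both planes $\operatorname{Span}\{\tilde e,\tilde e_i\}$, and hence near $\mathbb R\tilde e$.

Consider an input $(l,h)$. By Lemma 1(ii), for all but $7\sigma$ good vertices $e$ of its block, $\varphi(e)$ belongs to the support of $\operatorname{Span}\{e,a_l\}$ and is therefore near that plane. Since $\pi\varphi(e)=0$, equation (5) shows that a multiple of $\varphi(e)$ equals
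$$e+t_ea_l+O(\varepsilon),\qquad t_e\to\tau z^*_{lh}.$$
A proper edge between two such vertices forces $t_e-t_{e'}=O(\varepsilon)$. Fix one of them, $e_1$, and put $z_{lh}=t_{e_1}/\tau$. At least $0.9r-7\sigma>r/2$ good vertices are then correct, and so all are.

Proceed through the gates in order. Choose $r'=\lceil0.99r\rceil$ good vertices $e_i,e_i',e_i''$ in each of the blocks of $\nu,\nu',\nu''$. Apply Lemma 1(ii) to the triples $(e_i,e_i',e_i'')$ and to the triples $(e_i,e'_{i+1},e''_{i+1})$, with indices modulo $r'$. For all but $42\sigma$ indices, both demands are supported on the $\varphi$-images of their vertices. We have
$$e-c'e'-c''e''=\tilde e-c'\tilde e'-c''\tilde e'',$$
and the good vertices of the two earlier blocks are correct. Hence $\varphi(e_i)$ is near both
$$\operatorname{Span}\{\tilde e_i,\tilde e_i',\tilde e_i''\}\quad\text{and}\quad\operatorname{Span}\{\tilde e_i,\tilde e_{i+1}',\tilde e_{i+1}''\}.$$
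These $e_i$ are correct, and there are more than $r/2$ of them. This completes the induction.

Finally, let $w$ be a vertex that is not good. For at least $0.9r$ good $e$ in its block, the support of the edge $we$ contains $\varphi(e)$. It must contain a second atom near $\operatorname{Span}\{\tilde w,\tilde e\}$. This second atom is outside the image of $\varphi$, since all good vertices are correct. Fewer than $r/2$ atoms are outside that image, so one occurs for two different $e$. It is near $\mathbb R\tilde w$.

The anchor demands supply an atom near each $\mathbb Ra_l$. We have now located $n_0$ distinct atoms.

*Step 4: The last two atoms.* Let $s$ be the shift of a column probe. It converges to a nonzero multiple of $p$ for columns in the first half, and of $q(x^*)$ for columns in the second half. Neither limit is parallel to an anchor.

Choose three good vertices $e$ whose probe supports contain $\varphi(e)$. Each of these supports has a second atom near $\operatorname{Span}\{e,s\}$, which cannot be among the $n_0$ atoms already located. Two of the three supports share this atom, so it is near $\mathbb Rs$. As $p\perp q(x^*)$, one remaining atom serves all columns of the first half and the other serves all columns of the second half. In particular, all $2\times2$ minors within either half of $z$ are $O(\varepsilon)$.

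By Lemma 1(ii) and Step 3, each test has shift within $O(\varepsilon)$ of its target. Thus $z_{l1}=1+O(\varepsilon)$, and row $l$ satisfies the equations of $E_l$ up to $O(\varepsilon)$. Let $u$ be the first half of one reference row with $\lambda=1$. The minor estimates show that row $l$ equals $(u,\gamma_l'u)+O(\varepsilon)$ for some bounded $\gamma_l'$.

Define $x$ by $\hat x_b=u_{b0}$ for $b\ge1$. Then $x\to x^*$, so eventually $x\in\Omega$. The ratio type $(0,b,+)$ gives $\gamma'u_{0c}=u_{bc}+O(\varepsilon)$ for all $c$. Taking $c=0$ gives $\gamma'=\hat x_b+O(\varepsilon)$, and approximate symmetry then gives $u=u(x)+O(\varepsilon)$. The remaining equations yield $g(x)=O(\varepsilon)$ and $\gamma_l'=\gamma_l(x)+O(\varepsilon)$. Hence $z=z(x)+O(\varepsilon)$, and all atoms agree with (3) up to scaling and $O(\varepsilon)$. □

### C. From demands to samples

*Proof of Theorem 1.* Put $R=n_0+2$ and $P=k(2k+1)(R+1)^k+2k$. Adjoin $P$ new basis vectors, called *pads*, so that $n=n_0+P$ and $m=R+P$. Consider the subspaces

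- $\operatorname{Span}S$, for every set $S$ of $k$ pads;
- $U\oplus\operatorname{Span}S$, for every demand $(U,\kappa)$ and every set $S$ of $k-\kappa$ pads.

We sample them by the Vandermonde and pigeonhole method of [1], [4]. For each subspace, with basis $v_1,\dots,v_\ell$, include in $Y$ the vectors $\sum_ij^iv_i$ for $1\le j\le(k-1)\binom mk+1$. When $g$ is rational, clear denominators. All counts and bit lengths are polynomial for fixed $k$ and $\mu$.

Let $\mathcal U(x)$ consist of the lines through $A(x)$ and the pads. Property (b), the coherence bound and the upper bound in (a) follow from Section III-A. For the lower bound in (a), note that $q(x)$ has cosine at most $\mu$ with every line of $\mathcal U(x')$ except $\mathbb Rq(x')$. Any matching of distance less than $1/2$ therefore pairs these two lines. The vector $q(x)$ has length at most $5\sqrt J$ and has $1,\hat x_1,\dots,\hat x_d$ among its coordinates. Hence, with an absolute implied constant,
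$$|x-x'|_\infty=O\big(\sqrt J\,\Delta(\mathcal U(x),\mathcal U(x'))\big).\tag{6}$$

To prove (c), let $\operatorname{err}(\mathcal V)\le\varepsilon$ with $\varepsilon$ small, and choose unit atoms on the lines of $\mathcal V$. In each sampled subspace, $k$ samples share a support, and these samples span the subspace. So $\mathcal V$ gives an $O(\varepsilon)$-solution for all the sampled subspaces with budget $k$.

*Every pad has an atom near its line.* If an atom occurs in $T(\operatorname{Span}S)$ for some set $S$ of $k$ pads, call the intersection of all such $S$ its *home*. The atom is near the span of its home, which is therefore nonempty. Let $D$ be the set of pads $f$ for which no atom has home $\{f\}$, and put $\delta=|D|$. For each other pad, select one atom with that home. There remain $R+\delta$ unselected atoms.

Suppose $\delta\ge k$. A uniformly random $k$-subset of $D$ always contains the homes of $k$ unselected atoms, each home having size at least two. Taking expectations,
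$$k\le(R+\delta)\frac{k(k-1)}{\delta(\delta-1)}.$$
This gives $\delta(\delta-k)\le(k-1)R$. Thus $\delta\le R+k$ in all cases, and the homes of unselected atoms cover at most $k(2R+k)$ pads.

If $f\in D$, form $S$ from $f$ and $k-1$ other pads outside those homes. Its support contains no unselected atom, since such an atom would have home $\{f\}$. It contains at most $k-1$ selected atoms, contradicting (2). So $D$ is empty. After a linear change of coordinates $I+O(\varepsilon)$, we may assume that the pads themselves are atoms.

*Most pads occupy their own slots.* Call a pad $f$ *clean* if it belongs to the support of every sampled subspace containing $f$. If $f$ is not clean, fix a support $T'\cup T''$ that witnesses this, where $T''$ consists of pads and $T'$ of other atoms. Then $\operatorname{Span}T'$ contains a vector in $f+\operatorname{Span}T''+O(\varepsilon)$.

Suppose more than $k(2k+1)$ such pads share the same $T'$. A loopless directed graph of out-degree at most $k$ has an independent set containing at least a $1/(2k+1)$ fraction of its vertices. So there are $k+1$ of these pads, none lying in the set $T''$ of another. On these $k+1$ coordinates, the corresponding vectors form a matrix $I+O(\varepsilon)$. This contradicts $|T'|\le k$. There are at most $(R+1)^k$ choices of $T'$, so at least $2k$ pads are clean.

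For each demand $(U,\kappa)$, choose $S$ to consist of clean pads. Its support then has at most $\kappa$ atoms that are not pads. Projecting the $R$ non-pad atoms to $\mathbb R^{n_0}$ gives an $O(\varepsilon)$-solution of the original demands. By Proposition 1, after rescaling, these projections are $A(x)+O(\varepsilon)$ with $g(x)=O(\varepsilon)$.

*The remaining atoms have small pad coordinates.* Fix a pad $f$, and choose the clean sets $S$ to avoid $f$. By incoherence, the coefficients used on the non-pad atoms for any anchor, input, gate or column-probe demand differ by $O(\varepsilon)$ from those used by $A(x)$. Each of these demands requires exactly $\kappa$ atoms of $A(x)$. Its support therefore consists of the corresponding atoms and $S$, and it excludes $f$.

Take the $f$-coordinate of these approximate representations, first for anchors, then inputs, then gates in order, and finally column probes. Each equation introduces at most one new atom, with coefficient bounded away from zero, while the other coefficients are bounded. Hence every non-pad atom has $f$-coordinate $O(\varepsilon)$. This proves (c). □

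*Proof of Corollary 1.* Take the sphere to be the unit sphere, and let the defining polynomials have degree at most $L$. Introduce tensor variables $w_1=x,w_2,\dots,w_L$, with equations $w_{i+1}=w_i\otimes x$ and $|w_i|^2=1$. The original equations become affine in these variables. The resulting system is admissible, and $x\mapsto(x,x^{\otimes2},\dots,x^{\otimes L})$ is bi-Lipschitz on the sphere. Apply Theorem 1. □

## IV. Rates of Stability

If an admissible system has $Z=\{0\}$, Theorem 1 shows that $\mathcal U(0)$ is stable. Its modulus is comparable, up to constant factors in argument and value, with
$$\sup\{|x|:x\in\Omega,\ |g(x)|\le\varepsilon\}.\tag{7}$$
We are therefore studying Łojasiewicz exponents. Restrictions on their possible values are known for holomorphic maps [15]. We give direct arguments for our setting.

*Proof of Theorem 2.* The function $\omega$ is semialgebraic, and tilting one line shows that $\omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power [16]. So a stable scaffolding has a rational exponent $\alpha\in(0,1]$.

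Write $Y=AX$, where the unit columns of $A$ span the lines of $\mathcal U$ and $X$ has $k$-sparse columns. By stability, any family $\mathcal V$ of small error is represented by a matrix $B$ close to $A$ with $B_j-A_j\perp A_j$. Then $\Delta(\mathcal U,\mathcal V)\asymp|B-A|$. For $X'$ with $k$-sparse columns, the spark condition gives
$$|X'-X|=O(|B-A|+|BX'-Y|).\tag{8}$$
It therefore suffices to consider the finitely many support patterns containing that of $X$.

For each pattern, the residual $BX'-Y$ is a map $F=F_1+F_2$ of $\xi=(B-A,X'-X)$, with $F_1$ linear and $F_2$ homogeneous quadratic. There are three cases.

1. $F_1$ is injective. Then $|F(\xi)|\ge c|\xi|$ near zero.
2. Some nonzero $v\in\ker F_1$ has $F_2(v)=-F_1w$ for some $w$. Then $F(tv+t^2w)=O(t^3)$.
3. Neither holds. Then $F=O(|\xi|^2)$ on the nonzero space $\ker F_1$. Also $|F(\xi)|\ge c|\xi|^2$ near zero, since otherwise a limit of directions $\xi/|\xi|$ would give a vector $v$ as in case 2.

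By (8), $|B-A|\asymp|\xi|$ whenever $|F(\xi)|=o(|\xi|)$. Hence $\alpha=1$ if every pattern is in case 1, $\alpha\le1/3$ if some pattern is in case 2, and $\alpha=1/2$ otherwise.

Conversely, the admissible systems $(x,x^2)$ and $(x^2)$ give exponents $1$ and $1/2$. Let $\theta=3+b/a$, with integers $a\ge2$ and $b\ge0$. Take variables $y=(y_0,\dots,y_{a-1})$, and define further monomials by $y_{i+a}=y_0y_i$. Let $f$ consist of
$$y_iy_j-y_0y_{i+j}\quad(0\le i,j<a),\qquad\text{and}\qquad y_0^2y_b.$$
Along the curve $y_i=t^{a+i}$, we have $|f(y)|\asymp|y|^\theta$.

We claim that $|f(y)|\ge c|y|^\theta$ near zero. Otherwise $f(y)=o(|y|^\theta)$ along a sequence of nonzero points tending to zero. The equations with $i=j$ give $|y_0|\asymp|y|$. Put $t=y_1/y_0$, which is bounded. The equations with $j=1$ give
$$y_i=t^iy_0+o(y_0^2)\qquad(0\le i\le a).$$
Since $y_a=y_0^2$, we obtain $t^a=y_0(1+o(1))$. Thus $|y_i|\asymp|y_0|^{1+i/a}$ for $i<a$, and then for all $i$ by the recursion. This makes $|y_0^2y_b|\asymp|y|^\theta$, a contradiction.

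To make the system admissible, first introduce variables for its monomials, each defined as a product of two earlier variables. Then add a variable $w_0$, defined as the sum of squares of all variables so far. Add $w_{i+1}=w_i^2$ for $0\le i<L$ and the equation $w_L^2=0$, where $2^L\ge\theta$. The new system $g$ is admissible and has $Z=\{0\}$.

Replacing each new variable by the residual of its defining equation is a triangular polynomial change of coordinates. If $\eta$ denotes these residuals, then near zero
$$|g|\asymp|\eta|+|f(y)|+|y|^{2^{L+2}}.$$
So (7) is of order $\varepsilon^{1/\theta}$, as required. □

**Corollary 2.** *Fix $k\ge3$ and $\mu>0$. For each $d\ge2$, there are integer datasets of bit size $d^{O(1)}$, with stable $(n+2,k)$-scaffoldings of coherence at most $\mu$, of each of the following kinds:*

*(i) the exponent is $2^{-d}$;*

*(ii) the exponent is $1$, but another family, at distance at least $d^{-O(1)}$, has error at most $2^{-2^d+d^{O(1)}}$.*

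*Proof.* For (i), use the polynomials $x_{i+1}-x_i^2$ for $i<d$, together with $x_d^2$. The change of coordinates above reduces this system to $x_1^{2^d}$.

For (ii), add a variable $w$ and the polynomials $w^2-w$ and $x_1-w/2$. The only zero is still the origin, where the derivative is now injective. At $w=1$ and $x_i=2^{-2^{i-1}}$, the residual is $2^{-2^d}$. Apply (6) and Theorem 1(b). The constant needed for (b) has polynomial bit length, by the construction. □

## V. Deciding Well-Posedness

We use a theorem of Abrahamsen, Adamaszek and Miltzow [17]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.

*Proof of Theorem 3.* Substitute $\xi_i=5/4+3x_i/4$ and add the equations $x_i^2+y_i^2=1$. The resulting system is admissible, and it is solvable exactly when the original is. Theorem 1 gives hardness of existence.

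Next homogenize each of these equations with a new variable $w$, and add $w^2=w$. This system is also admissible. Its only zero with $w=0$ is the origin, and its zeros with $w=1$ are the solutions of the preceding system. If there are none, the rational scaffolding $\mathcal U(0)$ is unique and stable. Otherwise it is neither. Both properties are therefore $\forall\mathbb R$-hard.

For membership, existence is an existential statement about atoms, supports and coefficients. So is nonuniqueness of a given family of distinct lines: one asks for a scaffolding that omits one of them. □

The situation is different with fewer surplus atoms. The following proof uses the row-space viewpoint of [5].

**Proposition 2.** *If a rational dataset of rank $n$ has an $(m,k)$-scaffolding with $m\le n+1$, then it has a rational one of polynomial bit size. In this range, existence is in NP and a unique scaffolding is rational.*

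*Proof.* Write $Y=BX$, and let $L$ be the row space of $Y$. Discard dependent rows of $X$, adjusting $B$. The remaining $n$ or $n+1$ rows $X^j$ are independent and span $L$ or $L\oplus\mathbb Rw$. Rescale them so that $X^j-c_jw\in L$ with $c_j\in\{0,1\}$, taking all $c_j=0$ in the first case.

Fix the $c_j$ and the prescribed zeros of $X$. The conditions on $(X,w)$ are then rational and linear. By dimension, any solution with independent rows has row space containing $L$.

Some maximal minor of $X$ is a nonzero polynomial of degree at most $m$ on this solution space. It is therefore nonzero at a point whose coordinates, in a rational basis of polynomial size, lie in $\{0,\dots,m\}$. For that point take $B=YX^\top(XX^\top)^{-1}$, and use arbitrary rational lines in place of zero or missing columns. □

In contrast, the admissible system $x^2=y$, $xy=1/2$, $y^2=x/2$ has a single zero, with $x=2^{-1/3}$. Theorem 1 turns it into an integer dataset whose unique $(n+2,k)$-scaffolding contains the irrational line $\mathbb Rq$. So the theorem fails with $n+1$ in place of $n+2$.

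## VI. Discussion

The positive results of [1], [2] combine a hypothesis on the dictionary with a hypothesis on the samples. Our results show how much rests on the second. We close with three consequences and some open problems.

**Interpreting learned atoms.** Incoherence, exact reconstruction and uniqueness together do not give a useful error bound. By Corollary 2, even linear stability can coexist with a distinct dictionary whose error is doubly exponentially small. Identifiability results based on restricted isometry, such as recent ones for sparse autoencoders [18], need some assumption on the data as well.

**Certification.** A diversity condition can certify a proposed solution. Theorem 3 shows that any polynomial-time sufficient condition must miss some well-posed instances unless $\mathrm P=\exists\mathbb R$. Moreover, unless $\mathrm{NP}=\exists\mathbb R$, failure of uniqueness does not always have a short, efficiently verifiable certificate.

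**Overcompleteness.** Exact algebraic complexity appears as soon as there are two more atoms than dimensions. In our construction, the other atoms carry out a linear computation, and the two surplus atoms impose a rank condition on its output.

**Limits.** Our datasets are specially constructed, and their sizes are polynomials of large degree. The results concern worst-case noise and say nothing against well-posedness for generic or random codes. We have not treated universality for $k=2$, or classified exponents without the spark condition. It would also be useful to know whether the hardness persists at a constant relative noise level.

## Appendix: Recovering Supports by Counting

*Proof of Lemma 1.* Put $t=1400\sigma^2$, so that $r=t^7$. By (2),

> $(*)$ no collection of demands spanning at least $\beta(r-1)$ dimensions has supports that all avoid a fixed set of $\sigma$ atoms.

The *degree* of an atom is the number of edges whose supports contain it. The degrees sum to at most $\beta r^2$. Call an atom *light* if its degree is at most $tr$. At most $\beta r/t$ atoms are not light.

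An atom *touches* a vertex if it occurs in at least $r/t^2$ edges at that vertex. It *owns* the vertex if it occurs in at least $(1-1/t)r$ of them. A vertex is touched by at most $2t^2$ atoms, and a light atom touches at most $2t^3$ vertices. No vertex has two owners. Otherwise three edges at that vertex, which are linearly independent, would have the same two-element support.

We claim that fewer than $4\sigma t^5$ light atoms own no vertex. If not, greedily choose $\sigma$ of them so that no vertex is touched by two, and delete all edges using them. At most $2\sigma t^3$ vertices are touched by the chosen atoms.

An untouched vertex loses at most $\sigma r/t^2$ edges, so it keeps more than $r/2$ untouched neighbors. The untouched vertices of each block therefore remain connected. A touched vertex keeps at least
$$r/t-\sigma r/t^2-1>2\sigma t^3$$
edges, so it has an untouched neighbor. Every block remains connected, and the surviving edges span $\beta(r-1)$ dimensions. This contradicts $(*)$ and proves the claim.

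There are at least $\beta r$ atoms, and $4\sigma t^5\le r/t$. Hence at least $\beta r(1-2/t)$ atoms are owners. Assign to each owner one vertex that it owns. Call an occurrence of the owner in an edge *stray* if the edge does not meet the assigned vertex. The total number of stray occurrences is at most
$$\beta r^2-\beta r^2(1-2/t)(1-1/t)\le3\beta r^2/t.$$

Discard the owners with more than $r/(4\sigma)$ stray occurrences. There are at most $12\beta\sigma r/t$ of them. Declare the vertices assigned to the remaining owners good, and let $\varphi(e)$ be the owner of $e$. The number of vertices that are not good is at most
$$(2\beta+12\beta\sigma)\,r/t\le14\sigma^2r/t=r/100.$$

To prove (ii), suppose more than $7\sigma$ vertices $e\in F$ have $\varphi(e)\notin T(U_e)$. Among them, draw an arrow $e\to e'$ when $\varphi(e')\in T(U_e)$. This graph has no loops and has out-degree at most three, so it contains an independent set $F'$ of size $\sigma$. The supports of the demands $U_e$ with $e\in F'$ all avoid $\varphi(F')$.

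Among edges with neither endpoint in $F'$, at most $r/4$ use an atom of $\varphi(F')$, since every such occurrence is stray. Removing these edges leaves each block minus $F'$ connected. The remaining edges with endpoints outside $F'$ span $\beta(r-1)-\sigma$ dimensions and vanish on the coordinates $F'$. The demands $U_e$ with $e\in F'$ add at least $\sigma$ dimensions. This contradicts $(*)$.

To prove (i), fix a good $e$ and apply (ii) to the edges $ee'$, as $e'$ runs over the other good vertices of its block. All but $7\sigma$ of their supports contain $\varphi(e')$, and all but $r/t$ contain $\varphi(e)$. The number of proper edges at $e$ is therefore at least
$$r-1-r/100-7\sigma-r/t\ge0.9r.\qquad\square$$
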